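\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{1\!\!1}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
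\newcommand{\toL}{\overset{\mathcal L}{\underset{m\to\infty}{\longrightarrow}}}
\newcommand{\toP}{\overset{\PP}{\underset{m\to\infty}{\longrightarrow}}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\bigskip}

\begin{document}
\title{\bf\Large A short proof of the limit theorem for real-time change-point detection in a linear expectile model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract:} \citet{C20} monitors a linear model with asymmetric errors by a weighted cumulative sum (CUSUM) of expectile scores, and shows that, when no change occurs, its supremum converges in law to a weighted supremum of a Wiener process. We give a short proof of this theorem under the original assumptions. The estimated coefficients are removed by an exact identity and the strong law of large numbers. What remains, weight included, is a continuous process on $[0,1]$, whose tightness follows from one fourth-moment bound. No strong approximation, functional central limit theorem, H\'ajek--R\'enyi inequality or exponential inequality is invoked, and open-end and closed-end monitoring are treated together. The same identity gives the consistency of the test and the null limit of its adaptive LASSO version.

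\medskip
\noindent\textbf{Keywords:} real-time detection; expectile; CUSUM; tightness; adaptive LASSO.\\
\textbf{Subject Classifications:} 62L10; 62F05; 60F17.
}

\section{Introduction}
\label{intro}

A regression fitted to past data is often kept in use while new data arrive, and one wants an alarm as soon as its coefficients cease to be valid. In the setting of \citet{CSW96}, the model is estimated once, from $m$ stable observations, and a detector is compared with a boundary after each new observation. To control false alarms, one needs the limit law of the supremum of the detector over the whole monitoring period, which may be infinite.

For least squares residuals, \citet{HHKS04} obtained this law for a family of boundaries indexed by $\gamma\in[0,1/2)$. Procedures based on M-residuals were studied by \citet{CHPS13}. For asymmetric errors, \citet{C20} built a detector from the expectile regression of \citet{NP87}, and \citet{CMP24} later considered nonlinear expectile models. Our subject is the main result of \citet{C20}, Theorem 3.1 there, which gives the limit law under the null hypothesis.

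Let us recall how such results are proved. \citet{C20} starts from a previously established convergence rate of the estimator, derives a Bahadur representation, bounds a perturbed score process by Hoeffding's inequality, and applies the Koml\'os--Major--Tusn\'ady approximation. Small, moderate and large monitoring times are discussed separately. The most elementary route that we know of in the literature is that of \citet{KT15} and \citet{KW18}; see also \citet{KS19}. It cuts the monitoring period into three ranges, with a functional central limit theorem in the middle and a H\'ajek--R\'enyi inequality at each end. It also requires a uniform expansion of the estimated scores. The standard sufficient conditions for this expansion concern smooth scores, whereas the expectile score has a corner. \citet[Remark 2.2]{GKD21} describe these two routes as the usual ones for open-end monitoring. More recently, \citet{KK25} use couplings on growing intervals, obtained from rates in the Prokhorov metric.

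The proof given here has two steps, and neither divides the monitoring period. First, we write the estimation error of the detector exactly, using the slopes of chords of the score function. It satisfies two immediate bounds, whose weighted geometric mean has the shape of the boundary. Second, in the time scale $t=k/(m+k)$, the detector \emph{already divided by the boundary} satisfies Kolmogorov's moment criterion on all of $[0,1]$. This is the criterion by which Donsker's theorem is proved under fourth moments. So the whole Gaussian step takes about as much work as the functional central limit theorem alone, which is only one of the inputs of the three-range argument.

The ingredients are classical, and our contribution is their arrangement. Mean value identities are standard in M-estimation. The two-sided bound on the chords of the expectile score is in \citet[Lemma 2]{GZ16} and is also used by \citet{C20}. Bounding a remainder by the indicator of a neighbourhood of the corner appears in \citet[proof of Theorem 3]{HK16}. Invariance principles for the whole tail of a sequence of sample means go back to \citet{M68} and \citet{L70}. The time scale $k/(m+k)$ is the one in which \citet{HHKS04} identify the limit; here it is applied before passing to the limit.

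Section \ref{prelim} describes the model and states the two steps. Section \ref{tests} states the main theorem, followed by two by-products. All proofs are in Section \ref{proofs}.

\section{Preliminaries and models}
\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector. Symmetric matrices are compared in the positive semidefinite order $\succeq$. The letters $c,C$ denote positive constants that do not depend on $m$ or on any time variable. The space $\cC$ of continuous functions from $[0,1]$ to $\R^p$ carries the uniform norm.

The observations are
\[
Y_i=\bX_i^\top\bb_i+\eps_i,\qquad 1\le i\le m+T_m,
\]
where $(\bX_i)_{i\ge1}$ is a deterministic sequence in $\R^p$ and $p$ is fixed. On the historical data, $i\le m$, we have $\bb_i=\bb^0$. The null hypothesis $H_0$ is that $\bb_i=\bb^0$ for all $i$. Under the alternative $H_1$, we have $\bb_i=\bb^0$ for $i\le m+k_m^0$ and $\bb_i=\bb^1\ne\bb^0$ afterwards, where $k_m^0\ge0$ and $\bb^1$ may depend on $m$. There are two procedures:
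\begin{itemize}
\item \textit{open-end}: $T_m/m\to T=\infty$, with $T_m=\infty$ allowed, and we set $L(T)\equiv1$;
\item \textit{closed-end}: $T_m/m\to T\in(0,\infty)$, and we set $L(T)\equiv T/(1+T)$.
\end{itemize}

Fix $\tau\in(0,1)$. The expectile loss, its derivative and the slope of that derivative are
\[
\rho_\tau(x)\equiv|\tau-\ind_{x<0}|\,x^2,\qquad g_\tau(x)\equiv h_\tau(x)\,x,\qquad h_\tau(x)\equiv2|\tau-\ind_{x<0}|.
\]
We keep the assumptions of \citet{C20}:
\begin{description}
\item[(A1)] $\|\bX_i\|\le C_0$ for all $i$.
\item[(A2)] $\bO_n\equiv n^{-1}\sum_{i=1}^n\bX_i\bX_i^\top$ converges to a positive definite matrix $\bO$.
\item[(A3)] The $\eps_i$ are independent copies of a continuous random variable $\eps$ with $\EE[\eps^4]<\infty$ and $\EE[g_\tau(\eps)]=0$.
\end{description}
Put $\underline c\equiv\min(\tau,1-\tau)$, $\mu_h\equiv\EE[h_\tau(\eps)]$, $\sigma^2\equiv\EE[g_\tau(\eps)^2]>0$, $\bJ_m\equiv\sigma^2\bO_m$ and $\bJ\equiv\sigma^2\bO$. We take $m$ large enough for $\bO_m$ to be invertible. For a fixed $\gamma\in[0,1/2)$, the boundary is
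\begin{equation}
\label{z}
z(m,k,\gamma)\equiv m^{1/2}\Big(1+\frac km\Big)\Big(\frac{k}{m+k}\Big)^\gamma=m^{-1/2}k^\gamma(m+k)^{1-\gamma}.
\end{equation}

The vectors $\bxi_i\equiv g_\tau(\eps_i)\bX_i$ are independent and centred, with bounded fourth moments. Let $\bS(x)\equiv\int_0^x\bxi_{\lceil y\rceil}\,dy$ be the linear interpolation of their partial sums, and define
\[
\bG_m(t)\equiv\frac{1}{m^{1/2}t^\gamma}\Big[(1-t)\,\bS\Big(\frac m{1-t}\Big)-\bS(m)\Big],\qquad 0<t<1 .
\]
The bracket is $O(t)$ as $t\to0$, because $\bS$ is piecewise linear. Also, $\bS(x)/x\to\mathbf0$ almost surely as $x\to\infty$, by the strong law. Hence $\bG_m$ becomes a random element of $\cC$ when we set $\bG_m(0)\equiv\mathbf0$ and $\bG_m(1)\equiv-m^{-1/2}\bS(m)$. At the points $t_k\equiv k/(m+k)$,
\begin{equation}
\label{grid}
z(m,k,\gamma)\,\bG_m(t_k)=\bS(m+k)-\Big(1+\frac km\Big)\bS(m).
\end{equation}

The first step replaces the estimated scores by $\bG_m$.

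\begin{proposition}
\label{prop}
Assume (A1)--(A3) and $H_0$. Let $\widetilde\bb_m$ be an estimator, and put $\bR_n\equiv\sum_{i=1}^n g_\tau(Y_i-\bX_i^\top\widetilde\bb_m)\bX_i$. If $\bR_m=o_\PP(m^{1/2})$, then $\widetilde\bb_m-\bb^0=O_\PP(m^{-1/2})$ and
\[
\sup_{1\le k\le T_m}\Big\|\frac{\bR_{m+k}-\bR_m}{z(m,k,\gamma)}-\bG_m(t_k)\Big\|\toP0 .
\]
\end{proposition}

The second step finds the limit of $\bG_m$. Let $\bW_p$ be a standard Wiener process of dimension $p$. Its paths are locally H\"older of every order less than $1/2$, so $t^{-\gamma}\bW_p(t)$, with value $\mathbf 0$ at $t=0$, belongs to $\cC$.

\begin{lemma}
\label{lem}
Under (A1)--(A3), $\bG_m$ converges in law in $\cC$ to the process $t\mapsto t^{-\gamma}\bJ^{1/2}\bW_p(t)$.
\end{lemma}

\section{Test statistics}
\label{tests}

\subsection{Statistic built on the expectile residuals}

Let $\widehat\bb_m$ minimize the strictly convex function $\bb\mapsto\sum_{i=1}^m\rho_\tau(Y_i-\bX_i^\top\bb)$, and let $\widehat\eps_i\equiv Y_i-\bX_i^\top\widehat\bb_m$. The detector is
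\[
\Gamma(m,k,\gamma)\equiv\frac{\big\|\bJ_m^{-1/2}\sum_{i=m+1}^{m+k}g_\tau(\widehat\eps_i)\bX_i\big\|_\infty}{z(m,k,\gamma)} .
\]

\begin{theorem}[\citealp{C20}, Theorem 3.1]
\label{main}
Assume (A1)--(A3) and $H_0$. For every $\gamma\in[0,1/2)$ and for both procedures,
\[
\sup_{1\le k\le T_m}\Gamma(m,k,\gamma)\toL\sup_{0<t<L(T)}\frac{\|\bW_p(t)\|_\infty}{t^\gamma}.
\]
\end{theorem}

Our proof uses (A2) only for averages starting at $i=1$. This matters, because the relation $\sum_{i=m+1}^{m+k}\bX_i\bX_i^\top=k\bO(1+o(1))$, used in the original proof for large $k$, can fail when $k=o(m)$. For example, take $p=1$, with $X_i=0$ if $j^3<i\le j^3+j$ for some integer $j$, and $X_i=1$ otherwise.

The two remaining theorems are by-products and are not needed for Theorem \ref{main}. The first is a variant of Theorem 3.2 of \citet{C20}. The conditions imposed there on $k_m^0$ and on weighted design matrices are replaced by the requirement that enough data follow the change.

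\begin{theorem}
\label{power}
Assume (A1)--(A3) and $H_1$, with $m^{1/2}\|\bb^1-\bb^0\|\to\infty$. Suppose that $T_m-k_m^0\ge\theta(m+k_m^0)$ for some $\theta\in(0,1]$ and all large $m$. Then
\[
\sup_{1\le k\le T_m}\Gamma(m,k,\gamma)\toP\infty .
\]
\end{theorem}

The requirement always holds when $T_m=\infty$. For the closed-end procedure it means that $\limsup k_m^0/m<T$.

\subsection{Statistic built on the adaptive LASSO expectile residuals}

Let $\widehat\bb^*_m$ minimize
\[
\sum_{i=1}^m\rho_\tau(Y_i-\bX_i^\top\bb)+m\lambda_m\sum_{j=1}^p|\widehat\beta_{m,j}|^{-\varphi}|\beta_j| ,
\]
where an infinite weight forces the coordinate to be zero. The constant $\varphi>0$ and the tuning sequence $\lambda_m>0$ satisfy the following assumption, which keeps its original label:
\begin{description}
\item[(A5)] $m^{1/2}\lambda_m\to0$ and $m^{(\varphi+1)/2}\lambda_m\to\infty$.
\end{description}
Let $\cA^0\ne\emptyset$ and $\widehat\cA^*_m$ be the supports of $\bb^0$ and $\widehat\bb^*_m$. Define $\Gamma^*(m,k,\gamma)$ like $\Gamma(m,k,\gamma)$, using the residuals of $\widehat\bb^*_m$ and restricting $\bX_i$ and $\bJ_m$ to the indices in $\widehat\cA^*_m$.

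\begin{theorem}
\label{lasso}
Assume (A1)--(A3), (A5) and $H_0$. Then $\PP[\widehat\cA^*_m=\cA^0]\to1$ and
\[
\sup_{1\le k\le T_m}\Gamma^*(m,k,\gamma)\toL\sup_{0<t<L(T)}\frac{\|\bW_{|\cA^0|}(t)\|_\infty}{t^\gamma}.
\]
\end{theorem}

The first assertion is due to \citet{LPC19}, and the second corresponds to Theorem 3.3 and Corollary 3.1 of \citet{C20}. We do not revisit the behaviour of $\Gamma^*$ under $H_1$.

\section{Proofs}
\label{proofs}

We use four textbook facts.
\begin{itemize}
\item \textit{Strong law.} Averages of independent centred variables with bounded variances tend to $0$ almost surely.
\item \textit{Lyapunov's theorem.} Sums of independent centred vectors converge in law to $\mathcal N(\mathbf0,\boldsymbol\Sigma)$ if their covariance matrices tend to $\boldsymbol\Sigma$ and the sum of the fourth moments of their terms tends to $0$.
\item \textit{Kolmogorov's criterion} \citep[Theorems 8.1 and 12.3]{B68}. Let $\bZ_m,\bZ$ be random elements of $\cC$, and let the finite-dimensional laws of $\bZ_m$ converge to those of $\bZ$. Suppose that $\EE\|\bZ_m(t)-\bZ_m(s)\|^4\le(F(t)-F(s))^2$ for all $m$ and $s<t$, with $F$ continuous and nondecreasing on $[0,1]$. Then $\bZ_m\to\bZ$ in law in $\cC$.
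\item \textit{Continuous mapping theorem} \citep[Theorem 5.5]{B68}. Let $\Phi_m,\Phi:\cC\to\R$ be measurable, with $\Phi_m(\mathbf x_m)\to\Phi(\mathbf x)$ whenever $\mathbf x_m\to\mathbf x$. If $\bZ_m\to\bZ$ in law, then $\Phi_m(\bZ_m)\to\Phi(\bZ)$ in law.
\end{itemize}

\noindent{\bf Proof of Proposition \ref{prop}.}
Put $\bd\equiv\widetilde\bb_m-\bb^0$. Let $a_i$ be the slope of the chord of $g_\tau$ between $\eps_i$ and $\eps_i-\bX_i^\top\bd$, with $a_i\equiv h_\tau(\eps_i)$ if the two points coincide. Since $g_\tau$ is continuous and linear on each side of $0$,
\begin{equation}
\label{slopes}
2\underline c\le a_i\le2,\qquad\text{and}\qquad a_i=h_\tau(\eps_i)\ \text{ whenever }|\eps_i|>C_0\|\bd\| .
\end{equation}
With $\bA_n\equiv\sum_{i=1}^na_i\bX_i\bX_i^\top$, we have the exact identity
\begin{equation}
\label{identity}
\bR_n=\bS(n)-\bA_n\bd .
\end{equation}
For $n=m$ it gives $\bA_m\bd=O_\PP(m^{1/2})$, because $\EE\|\bS(m)\|^2\le Cm$. Since $\bA_m\succeq2\underline c\,m\,\bO_m$, it follows that $\bd=O_\PP(m^{-1/2})$.

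Next, let $\eta_m\equiv\sup_{n\ge m}\|\bA_n/n-\mu_h\bO\|$ and fix $r>0$. With probability tending to one, $C_0\|\bd\|\le r$, and then by \eqref{slopes}
\[
\eta_m\le\sup_{n\ge m}\bigg(\Big\|\frac1n\sum_{i=1}^nh_\tau(\eps_i)\bX_i\bX_i^\top-\mu_h\bO\Big\|+\frac{2C_0^2}{n}\sum_{i=1}^n\ind_{|\eps_i|\le r}\bigg).
\]
The right-hand side does not involve the estimator. By the strong law and (A2), it tends almost surely to $2C_0^2\,\PP[|\eps|\le r]$. Letting $r\to0$ shows that $\eta_m=o_\PP(1)$.

Now subtract $1+k/m$ times \eqref{identity} at $n=m$ from \eqref{identity} at $n=m+k$. By \eqref{grid},
\begin{equation}
\label{error}
\bR_{m+k}-\bR_m-z(m,k,\gamma)\bG_m(t_k)=\frac km\bR_m-\bD_k\bd,
\end{equation}
where
\[
\bD_k\equiv(\bA_{m+k}-\bA_m)-\frac km\bA_m=(m+k)\Big(\frac{\bA_{m+k}}{m+k}-\frac{\bA_m}m\Big).
\]
The first expression gives $\|\bD_k\|\le4C_0^2k$, and the second gives $\|\bD_k\|\le2(m+k)\eta_m$. Taking their geometric mean with weights $\gamma$ and $1-\gamma$, we get from \eqref{z}
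\[
\|\bD_k\|\le C\eta_m^{1-\gamma}k^\gamma(m+k)^{1-\gamma}=C\eta_m^{1-\gamma}m^{1/2}z(m,k,\gamma).
\]
Also $k\le m^{1/2}z(m,k,\gamma)$. So, for every $k$, the norm of \eqref{error} divided by $z(m,k,\gamma)$ is at most $m^{-1/2}\|\bR_m\|+C\eta_m^{1-\gamma}m^{1/2}\|\bd\|$. This bound is free of $k$ and is $o_\PP(1)$.
\fin

\noindent{\bf Proof of Lemma \ref{lem}.}
Put $f_t\equiv(1-t)\ind_{(0,1/(1-t)]}-\ind_{(0,1]}$ for $0\le t<1$, and $f_1\equiv-\ind_{(0,1]}$. Then
\begin{equation}
\label{integral}
\bG_m(t)=m^{1/2}\int_0^\infty t^{-\gamma}f_t(u)\,\bxi_{\lceil mu\rceil}\,du,\qquad0<t\le1,
\end{equation}
and, for $0\le s\le t\le1$,
\begin{equation}
\label{cov}
\int_0^\infty f_sf_t=(1-t)-(1-s)-(1-t)+1=s .
\end{equation}

\textit{Finite-dimensional laws.} For $0\le u<v$, the vector $m^{-1/2}\big(\bS(\lfloor mv\rfloor)-\bS(\lfloor mu\rfloor)\big)$ has covariance tending to $(v-u)\bJ$, by (A2). The fourth moments of its terms sum to $O(1/m)$, so it is asymptotically normal by Lyapunov's theorem. Such vectors are independent for disjoint intervals, and removing the integer parts changes them by $O_\PP(m^{-1/2})$. Thus the finite-dimensional laws of $u\mapsto m^{-1/2}\bS(mu)$ converge to those of $\bJ^{1/2}\bB$, with $\bB$ a standard Wiener process. Each $\bG_m(t)$ is a fixed linear combination of at most two values of $m^{-1/2}\bS(m\,\cdot)$. Hence the finite-dimensional laws of $\bG_m$ converge to those of $t^{-\gamma}\bJ^{1/2}\int f_t\,d\bB$. By \eqref{cov}, the Gaussian process $t\mapsto\int f_t\,d\bB$ has the same finite-dimensional laws as $\bW_p$.

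\textit{Moment bound.} Let $0<s<t\le1$. By \eqref{integral}, $\bG_m(t)-\bG_m(s)$ is a finite sum $\sum_ib_i\bxi_i$, with
\[
b_i\equiv m^{1/2}\int_{(i-1)/m}^{i/m}\big(t^{-\gamma}f_t-s^{-\gamma}f_s\big).
\]
The Cauchy--Schwarz inequality and \eqref{cov} give
\[
\sum_ib_i^2\le\int_0^\infty\big(t^{-\gamma}f_t-s^{-\gamma}f_s\big)^2
=t^{1-2\gamma}+s^{1-2\gamma}-\frac{2s}{(st)^{\gamma}}
\le\frac{2(t-s)}{t^{2\gamma}}\le2\int_s^t\frac{dx}{x^{2\gamma}},
\]
where we used $s^{1-2\gamma}\le t^{1-2\gamma}$ and $(st)^\gamma\le t^{2\gamma}$. The $\bxi_i$ are independent and centred, with bounded fourth moments. Expanding the fourth power in each coordinate therefore yields
\[
\EE\|\bG_m(t)-\bG_m(s)\|^4\le C\Big(\sum_ib_i^2\Big)^2\le C\big(t^{1-2\gamma}-s^{1-2\gamma}\big)^2 .
\]
This extends to $s=0$ by Fatou's lemma. Since $\gamma<1/2$, Kolmogorov's criterion applies with $F(t)=Ct^{1-2\gamma}$.
\fin

\noindent{\bf Proof of Theorem \ref{main}.}
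For $\widetilde\bb_m=\widehat\bb_m$, the first-order condition is $\bR_m=\mathbf0$. Since $\bJ_m\to\bJ$, Proposition \ref{prop} gives
\[
\sup_{1\le k\le T_m}\Gamma(m,k,\gamma)=\Phi_m\big(\bJ_m^{-1/2}\bG_m\big)+o_\PP(1),\qquad
\Phi_m(\mathbf x)\equiv\sup_{1\le k\le T_m}\|\mathbf x(t_k)\|_\infty .
\]
By Lemma \ref{lem}, $\bJ_m^{-1/2}\bG_m$ converges in law in $\cC$ to $t^{-\gamma}\bW_p(t)$. The points $0,t_1,t_2,\dots$ have gaps at most $1/m$, and $\sup_{k\le T_m}t_k\to L(T)$ for both procedures. By uniform continuity, $\Phi_m(\mathbf x_m)\to\sup_{0<t<L(T)}\|\mathbf x(t)\|_\infty$ whenever $\mathbf x_m\to\mathbf x$ in $\cC$. The continuous mapping theorem completes the proof.
\fin

It remains to prove the two by-products.

\bigskip
\noindent{\bf Proof of Theorem \ref{power}.}
Take $\widetilde\bb_m=\widehat\bb_m$. It depends only on the historical data, so $\bd=O_\PP(m^{-1/2})$ still holds. Let $n\equiv m+k_m^0$ and $N\equiv n+\lfloor\theta n\rfloor$, so that $N\le m+T_m$ and $N\le2n$. For $n<i\le N$ we have $\widehat\eps_i=\eps_i+\bX_i^\top(\bb^1-\bb^0-\bd)$. Taking chord slopes as in \eqref{identity} gives
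\[
\bR_N-\bR_n=\bS(N)-\bS(n)+\mathbf M(\bb^1-\bb^0-\bd),
\]
with a symmetric matrix $\mathbf M\succeq2\underline c\,(N\bO_N-n\bO_n)=2\underline c\,n\,(\theta\bO+o(1))$. Moreover, $\bS(N)-\bS(n)=O_\PP(n^{1/2})$. Now $\bR_N-\bR_n=(\bR_N-\bR_m)-(\bR_n-\bR_m)$, and $z(m,k,\gamma)\le2nm^{-1/2}$ for $m+k\le N$. Hence
\[
C\sup_{1\le k\le T_m}\Gamma(m,k,\gamma)\ge\frac{m^{1/2}}n\|\bR_N-\bR_n\|\ge c\,m^{1/2}\|\bb^1-\bb^0\|-O_\PP(1),
\]
and the right-hand side tends to infinity in probability.
\fin

\noindent{\bf Proof of Theorem \ref{lasso}.}
We combine \eqref{identity} with the optimality argument of \citet{Z06}. Take $\widetilde\bb_m=\widehat\bb^*_m$; relations \eqref{slopes} and \eqref{identity} hold for any estimator. Put $w_j\equiv m\lambda_m|\widehat\beta_{m,j}|^{-\varphi}$. By (A5) and $\widehat\bb_m-\bb^0=O_\PP(m^{-1/2})$, the variable $m^{-1/2}w_j$ tends in probability to $0$ for $j\in\cA^0$, and to $\infty$ for $j\notin\cA^0$. The optimality conditions are
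\[
|R_{m,j}|\le w_j\ \text{ for all }j,\qquad R_{m,j}=w_j\,\mathrm{sgn}(\widehat\beta^*_{m,j})\ \text{ for }j\in\widehat\cA^*_m .
\]
Thus the subvector $\bR_{m,\cA^0}$ is $o_\PP(m^{1/2})$, and $\delta_jR_{m,j}\ge0$ for $j\notin\cA^0$. By \eqref{identity},
\[
cm\|\bd\|^2\le\bd^\top\bA_m\bd=\bd^\top(\bS(m)-\bR_m)\le\|\bd\|\big(\|\bS(m)\|+\|\bR_{m,\cA^0}\|\big).
\]
So $\bd=O_\PP(m^{-1/2})$, and $\cA^0\subseteq\widehat\cA^*_m$ with probability tending to one. Identity \eqref{identity} then gives $\bR_m=O_\PP(m^{1/2})$. For $j\notin\cA^0$, the equality $|R_{m,j}|=w_j$ therefore has probability tending to zero. This proves that $\PP[\widehat\cA^*_m=\cA^0]\to1$.

The model with design $\bX_{i,\cA^0}$ and coefficients $\bb^0_{\cA^0}$ satisfies (A1)--(A3). On the event $\widehat\cA^*_m=\cA^0$, the estimator $\widehat\bb^*_{m,\cA^0}$ in this model has detector $\Gamma^*$ and historical score $\bR_{m,\cA^0}=o_\PP(m^{1/2})$. Proposition \ref{prop} thus applies to it, and so does the proof of Theorem \ref{main}, with $|\cA^0|$ in place of $p$.
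\fin

\begin{thebibliography}{99}
\small

\bibitem[Billingsley(1968)]{B68}
Billingsley, P. (1968). \textit{Convergence of Probability Measures}. Wiley, New York.

\bibitem[Chochola et al.(2013)]{CHPS13}
Chochola, O., Hu\v{s}kov\'a, M., Pr\'a\v{s}kov\'a, Z., Steinebach, J. (2013). Robust monitoring of CAPM portfolio betas. \textit{J. Multivariate Anal.} 115, 374--395.

\bibitem[Chu et al.(1996)]{CSW96}
Chu, C.-S. J., Stinchcombe, M., White, H. (1996). Monitoring structural change. \textit{Econometrica} 64, 1045--1065.

\bibitem[Ciuperca(2020)]{C20}
Ciuperca, G. (2020). Real-time detection of a change-point in a linear expectile model. arXiv:2007.15137.

\bibitem[Ciuperca et al.(2024)]{CMP24}
Ciuperca, G., Maciak, M., Pe\v{s}ta, M. (2024). Real-time changepoint detection in a nonlinear expectile model. \textit{Metrika} 87, 105--131.

\bibitem[G\"osmann et al.(2021)]{GKD21}
G\"osmann, J., Kley, T., Dette, H. (2021). A new approach for open-end sequential change point monitoring. \textit{J. Time Series Anal.} 42, 63--84. arXiv:1906.03225.

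\bibitem[Gu and Zou(2016)]{GZ16}
Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. \textit{Ann. Statist.} 44, 2661--2694.

\bibitem[Holzmann and Klar(2016)]{HK16}
Holzmann, H., Klar, B. (2016). Expectile asymptotics. \textit{Electron. J. Stat.} 10, 2355--2371. arXiv:1509.06866.

\bibitem[Horv\'ath et al.(2004)]{HHKS04}
Horv\'ath, L., Hu\v{s}kov\'a, M., Kokoszka, P., Steinebach, J. (2004). Monitoring changes in linear models. \textit{J. Statist. Plann. Inference} 126, 225--251.

\bibitem[Kirch and Stoehr(2019)]{KS19}
Kirch, C., Stoehr, C. (2019). Sequential change point tests based on U-statistics. arXiv:1912.08580.

\bibitem[Kirch and Tadjuidje Kamgaing(2015)]{KT15}
Kirch, C., Tadjuidje Kamgaing, J. (2015). On the use of estimating functions in monitoring time series for change points. \textit{J. Statist. Plann. Inference} 161, 25--49.

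\bibitem[Kirch and Weber(2018)]{KW18}
Kirch, C., Weber, S. (2018). Modified sequential change point procedures based on estimating functions. \textit{Electron. J. Stat.} 12, 1579--1613.

\bibitem[Kutta and Kokoszka(2025)]{KK25}
Kutta, T., Kokoszka, P. (2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172.

\bibitem[Liao et al.(2019)]{LPC19}
Liao, L., Park, C., Choi, H. (2019). Penalized expectile regression: an alternative to penalized quantile regression. \textit{Ann. Inst. Statist. Math.} 71, 409--438.

\bibitem[Loynes(1970)]{L70}
Loynes, R. M. (1970). An invariance principle for reversed martingales. \textit{Proc. Amer. Math. Soc.} 25, 56--64.

\bibitem[M\"uller(1968)]{M68}
M\"uller, D. W. (1968). Verteilungs-Invarianzprinzipien f\"ur das starke Gesetz der gro{\ss}en Zahl. \textit{Z. Wahrsch. Verw. Gebiete} 10, 173--192.

\bibitem[Newey and Powell(1987)]{NP87}
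Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. \textit{Econometrica} 55, 819--847.

\bibitem[Zou(2006)]{Z06}
Zou, H. (2006). The adaptive lasso and its oracle properties. \textit{J. Amer. Statist. Assoc.} 101, 1418--1429.

\end{thebibliography}
\end{document}
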